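\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Learning Beam Search Policies of Width $k$\\ Takes $k$ Rounds of Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beam-aware training alternates between running search to collect data and updating the scoring function. We determine how many alternations are needed. Suppose that the search spaces have depth $h$ and that some scoring function in a known class never drops the gold hypothesis from a beam of width $k$. For every fixed $k$, we show that $k$ rounds suffice to learn with polynomially many node expansions, while with $r<k$ rounds the optimal number of expansions is $2^{\Theta(h^{1/r})}$. The lower bound holds for linear scoring functions and applies to every surrogate loss, data collection strategy, training width, and decoder. When $k$ is between $\log h/\log\log h$ and a power of $\log h$, the threshold is $(1+o(1))\log h/\log\log h$ rounds.
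\end{abstract}

\section{Introduction}

Beam-aware algorithms train a scoring function on the beams that this function itself produces \cite{collins,laso,bso}. Negrinho, Gormley, and Gordon \cite{ngg} placed these algorithms in a single imitation learning meta-algorithm and, building on DAgger \cite{dagger}, proved regret guarantees for it. Their procedure is fully sequential, since the policy that collects data changes after every example. It would be more convenient to collect a few large batches in parallel, or a single batch in advance. We ask how far the number of batches can be reduced.

For greedy search the answer is known. If the class contains a deterministic expert, one batch of gold trajectories suffices, and interaction does not improve the worst-case sample complexity \cite{rajaraman,foster}. A wider beam changes the problem, because the gold hypothesis must now be compared with rivals that left the gold path long ago. The oracle can tell that such a rival is wrong, but it does not tell us where to find one. In experiments on supertagging, training on oracle trajectories degrades at larger widths \cite{ngg2}.

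We show that each additional slot in the beam costs exactly one additional round. Our benchmark is a scoring function that incurs no cost increase at any beam of width $k$. We construct problems on which such a function exists, but every learner with $r<k$ rounds needs $2^{\Omega(h^{1/r})}$ node expansions. In these problems, finding the informative rivals of one width requires having learned the previous width. We then give a learner that attains this bound up to a constant in the exponent, and a second learner that needs only polynomially many expansions once it has $k$ rounds. Its number of rounds does not depend on the depth, the accuracy, or the size of the class.

Earlier theory for learning beam search concerns mistake bounds and the computational complexity of fitting a sample \cite{collins,laso,xufern}, or surrogate regret \cite{ngg}. In imitation learning without a beam, forward training uses $h$ rounds \cite{forward}, and Chang et al.\ \cite{lols} bound from below the number of updates made by algorithms restricted to one-step deviations. Offline and interactive imitation have been separated under misspecification \cite{spencer}, noisy experts \cite{sriraman}, and realizability of the expert's value function \cite{viano}. The last of these is closest in spirit to our setting, where the class also need not contain the expert's greedy policy. These separations compare one round with many. We know of no earlier lower bound on the number of rounds for learning beam search, and of no upper bound that depends only on the width.

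Some of our ingredients have precedents. A secret bad token that gold data never reveal also appears in a lower bound for learning verifiers \cite{balcan}. Revealing one secret per round follows the pattern of round hierarchies in communication complexity \cite{nw} and property testing \cite{cg}, and of deployment lower bounds in reinforcement learning \cite{huang}. Our statistical arguments use greedy covering and Occam's razor \cite{occam}.

We contribute a lower bound for fewer than $k$ rounds (Section~\ref{sec:lower}), two learners (Section~\ref{sec:alg}) with guarantees (Section~\ref{sec:upper}), and the resulting characterization of the number of rounds (Section~\ref{sec:rounds}).

\section{Preliminaries}

\paragraph{Search Spaces and Costs}
An example $(x,y)\sim\mathcal D$ induces a rooted tree. All leaves have depth $h$, and each node has at most $B$ children, where $B\ge2$. We identify a node with the sequence of child indices that leads to it. Each node carries an observation, such as a feature vector. The label $y$ is a \emph{gold path} $g_0,\ldots,g_h$ from the root to a leaf. A leaf has cost $0$ if it is $g_h$ and cost $1$ otherwise, and the \emph{error} of a predictor is its expected cost. We write $v^-$ for the parent of $v$. A node counts as its own ancestor and descendant unless we say \emph{proper}.

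\paragraph{Scoring Functions}
The learner knows a finite class $\Theta$. The score $s(v,\theta)$ is a function of $\theta\in\Theta$, of $v$, and of the observations on the path to $v$. Ties are broken lexicographically, so each $\theta$ ranks the nodes of each depth. Linear scoring functions with $d$ weights of $w$ bits have $\log_2|\Theta|\le dw$.

\paragraph{Expansions}
Initially only the root is visible. \emph{Expanding} a node reveals its children and their observations. This is how the meta-algorithm of \cite{ngg} accesses an input: its transitions and losses involve only the children of the beams that it visits.

\section{Beam Search}

\paragraph{Beam Policies}
A beam of width $k$ is a nonempty set $b$ of at most $k$ nodes of equal depth. Let $A_b$ be the set of their children. The successor of $b$ under $\theta$ consists of the top $k$ nodes of $A_b$, or of the top node alone if these nodes are leaves. A cost increase occurs when $b$ contains a gold node and its successor does not.

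\begin{definition}
A parameter $\theta$ is \emph{$k$-safe} on an example if it causes no cost increase at any beam of width $k$. Let $\rho_k(\theta)$ be the probability under $\mathcal D$ that $\theta$ is not $k$-safe. We call $\mathcal D$ \emph{$k$-realizable} if $\rho_k(\theta)=0$ for some $\theta\in\Theta$.
\end{definition}

The guarantees of \cite{ngg} evaluate the comparator on whichever beams the learner visits. Realizability says that some comparator has zero transition cost regardless of what those beams are. For $k=1$, it says that the class contains the expert.

Any $k+1$ nodes of equal depth that include two siblings have at most $k$ parents. Using these parents as a beam gives the following fact:
\begin{equation}\label{eq:safe}
\parbox{0.85\textwidth}{If $\theta$ is $k$-safe, then a gold node is never ranked last among $k+1$ nodes of equal depth that include two siblings.}
\end{equation}

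\paragraph{Rounds of Data Collection}
An \emph{$r$-round learner} has access to independent examples and is told their gold paths. In each round it runs, on each example, a procedure that expands nodes adaptively. This procedure may depend on the learner's random seed, on all gold paths, and on everything revealed in earlier rounds. It may not depend on what is revealed in other examples during the current round. Examples may be revisited, and computation is unrestricted.

After round $r$, the learner outputs a predictor, which expands nodes of a new input and returns a leaf. The learner has \emph{budget} $M$ if it uses at most $M$ examples and at most $M$ training expansions in total.

The meta-algorithm of \cite{ngg}, run on $r$ batches with arbitrary retraining between them, is an $r$-round learner. This is true for every surrogate loss and training width, and for the oracle, stop, reset, and continue strategies. The gold path determines the optimal completion cost of every node, under both our cost and the Hamming cost, so these dynamic oracles are available for free.

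\section{Learning Algorithms}\label{sec:alg}

\subsection{Learning in $k$ Rounds}\label{sec:kround}

\paragraph{Insight}
Suppose that two hypotheses share a beam of width $j+1$. Ever since they diverged, each side has occupied at least one slot, so each side has had at most $j$. Whichever hypothesis is gold has therefore survived this stretch with width $j$. If we can already reproduce what width $j$ achieves on segments of gold paths, we can list every rival that might be mistaken for gold at width $j+1$, and collect data on all of them at once.

Ordinary beam search is not monotone in its width, so this reasoning does not apply to it directly. We replace its beams by sets of \emph{survivors}, for which the reasoning is exact.

\paragraph{Comparison Beams, Survivors, and Lists}
Each round $j<k$ selects a small set $F_j\subseteq\Theta$. On each input we define three objects by recursion on $j$.

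The \emph{comparison beam} $b_j(p)$ is the set that round $j$ expands if $p$ is the current gold node. We start with $b_1(p)=\{p\}$.

The \emph{survivors} $S_j(\theta,u)$ form a subtree rooted at $u$. A child $v$ of a survivor $p$ is a survivor if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] There is no set $C\subseteq A_{b_j(p)}$ of $j+1$ descendants of $u$ that includes two siblings, contains $v$, and has $v$ ranked last by $\theta$.
\item[(ii)] For every $i<j$ and every $u'$ on the path from $u$ to $v$, if $v\in S_i(\theta,u')$ then $v\in\Lambda_i(u')$.
\end{enumerate}

The \emph{list} at $u$ is
\[
\Lambda_j(u)=\{u\}\cup\bigcup_{\theta\in F_j}S_j(\theta,u).
\]
Let $P_j(p)$ consist of $p$ and of all nodes of the same depth that lie in $\Lambda_j(u)$ for some child $u$ of a proper ancestor of $p$. The next comparison beam is
\[
b_{j+1}(p)=\bigcup_{q\in P_j(p)}b_j(q).
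\]
Both $b_j$ and $S_j$ depend on earlier rounds only through $F_1,\ldots,F_{j-1}$.

Condition (i) removes nodes that lose a comparison at width $j$. Condition (ii) removes nodes that $\theta$ reaches at a smaller width but that the learned lists miss. We choose the lists so that this rarely happens to a gold node.

\paragraph{Data Collection and Selection}
On a labeled example, let
\[
I_j(\theta)=\{(t,t'):0\le t<t'\le h,\ g_{t'}\in S_j(\theta,g_t)\}.
\]
A set $F$ \emph{$j$-covers} $\theta$ on the example if $I_j(\theta)\subseteq\bigcup_{\theta'\in F}I_j(\theta')$. We say that $\theta$ \emph{passes} if $g_h\in S_k(\theta,g_0)$ and $\theta$ ranks $g_h$ first in $A_{b_k(g_{h-1})}$. Algorithm~\ref{alg:main} gives the learner. Lemma~\ref{lem:local} in Appendix~\ref{app:k} shows that its roll-ins reveal enough to evaluate these conditions for every $\theta$.

\begin{algorithm}[ht]
\caption{Learning in $k$ rounds, with parameters $n$ and $\eta$}\label{alg:main}
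\begin{algorithmic}[1]
\For{$j=1,\ldots,k$}
\State On each of $n$ fresh examples, expand $b_j(g_0),\ldots,b_j(g_{h-1})$
\If{$j<k$}
\State $F_j\gets\emptyset$
\While{$F_j$ fails to $j$-cover some $\theta$ on more than $\eta n$ of these examples}
\State Add this $\theta$ to $F_j$
\EndWhile
\EndIf
\EndFor
\State Let $\hat\theta$ pass on the largest number of examples of round $k$
\State \textbf{return} the predictor that outputs the leaf of $S_k(\hat\theta,g_0)$ ranked first by $\hat\theta$, if there is one
\end{algorithmic}
\end{algorithm}

\subsection{Learning in Fewer Rounds}\label{sec:blocks}

With $r$ rounds, we learn to search over blocks whose length grows by a factor $\ell=\lceil h^{1/r}\rceil$ in each round. A \emph{$j$-block} starts at a depth $d<h$ divisible by $\ell^j$ and ends at depth $\min(d+\ell^j,h)$. For a node $u$ at the start of a $j$-block, we define a tree $T_j(u)$. The tree $T_0(u)$ consists of $u$ and its children.

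For $j\ge1$, begin with $T_{j-1}(u)$. Attach $T_{j-1}(u')$ to each of its nodes $u'$ at the start of the next $(j-1)$-block, and repeat until the $j$-block ends. Call the result $U_j(u)$. Run beam search of width $k$ from $\{u\}$ with a parameter $\theta_j$, allowing only candidates in $U_j(u)$. The union of its beams is $T_j(u)$.

Round $j$ reveals $U_j(g_d)$ for every $j$-block on each of $n$ fresh examples. A parameter \emph{fails} on an example if, for some block, the gold segment lies in $U_j(g_d)$ but the restricted search with that parameter loses it. The learner chooses a $\theta_j$ that fails on none of the $n$ examples. The final predictor returns the depth-$h$ node of $T_r(g_0)$, if there is one. For both learners, returning nothing counts as an error.

\section{Theoretical Guarantees}

This section states and discusses the results, which Table~\ref{tab:main} summarizes. The appendices contain the proofs.

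\begin{table}[ht]
\centering
\caption{Optimal training budget for fixed $k$ and $r$, with $B=2$, $\log_2|\Theta|\le3h^2$, and expected error $1/4$.}\label{tab:main}
\vspace{.5em}
\begin{tabular}{l|cccc}
\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=4$\\
\midrule
$k=1$ & poly$(h)$ & poly$(h)$ & poly$(h)$ & poly$(h)$\\
$k=2$ & $2^{\Theta(h)}$ & poly$(h)$ & poly$(h)$ & poly$(h)$\\
$k=3$ & $2^{\Theta(h)}$ & $2^{\Theta(h^{1/2})}$ & poly$(h)$ & poly$(h)$\\
$k=4$ & $2^{\Theta(h)}$ & $2^{\Theta(h^{1/2})}$ & $2^{\Theta(h^{1/3})}$ & poly$(h)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bound for Arbitrary Data Collection Policies}\label{sec:lower}

The hard search space is built from nested forks, which we call gadgets. One arm of each gadget is wrong, and a secret token at the end of that arm is the only sign of this. To see the secret of a gadget of type $j+1$, the learner must travel down the wrong arm and choose correctly at about $h^{1/r}/2$ gadgets of type $j$. The oracle gives no help there, and the secrets of type $j$ look like random tokens until they have been compared across examples. The two arms take turns branching, so each level of nesting needs just one more slot in the beam.

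\begin{theorem}\label{th:lower}
Let $r\ge1$ and $h\ge4^r$. There are a class $\Theta$ with $\log_2|\Theta|\le3h^2$ and distributions $(\mathcal D_\theta)_{\theta\in\Theta}$, with $B=2$, that have the following properties.
\begin{enumerate}
\item For every $k>r$, the parameter $\theta$ is $k$-safe on every example drawn from $\mathcal D_\theta$.
\item Every $r$-round learner with budget $M\ge1$ has, on some $\mathcal D_\theta$, expected error at least
\[
\frac12-16\,M\,2^{-h^{1/r}/2}.
\]
This holds even if its predictor may expand the entire test input.
\end{enumerate}
The scores can be taken to be linear in $O(h^5)$ features that are additive along paths.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $k$ and a polynomial budget, every version of the meta-algorithm with fewer than $k$ batches thus has error at least $1/2-o(1)$ in the worst case, although a comparator has zero transition cost on every beam. This is consistent with the guarantees of \cite{ngg}, which concern surrogate regret as the number of updates grows.

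\subsection{Finite Sample Upper Bounds}\label{sec:upper}

One more round removes the exponential dependence on the depth, for every finite class. This result does not need realizability.

\begin{theorem}\label{th:k}
Let $\varepsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg:main} with $\eta=\varepsilon/(4k)$ and $n=\lceil4h^2\eta^{-2}\ln(2k|\Theta|/\delta)\rceil$. For every $\mathcal D$, with probability at least $1-\delta$, the predictor has error at most
\[
\min_{\theta\in\Theta}\rho_k(\theta)+\varepsilon.
\]
Each roll-in expands at most $W=(4Bk^2h^3/\varepsilon)^{k-1}$ nodes per depth, and the predictor expands at most $kW$ nodes per depth.
\end{theorem}

The block learner shows that the exponent $1/r$ in Theorem~\ref{th:lower} is optimal.

\begin{theorem}\label{th:r}
Let $\mathcal D$ be $k$-realizable, let $r\ge1$, and let $\varepsilon,\delta\in(0,1)$. With $n=\lceil(r/\varepsilon)\ln(r|\Theta|/\delta)\rceil$, the learner of Section~\ref{sec:blocks} has error at most $\varepsilon$ with probability at least $1-\delta$. Each roll-in expands at most $\max(k,B)^{\lceil h^{1/r}\rceil+r}$ nodes per depth, and the predictor expands at most $k^r$ nodes per depth.
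\end{theorem}

The proofs are in Appendices~\ref{app:k} and~\ref{app:r}. Both learners move through the tree one depth at a time and always keep the gold node during training. Neither uses the completion costs of wrong hypotheses.

\subsection{The Number of Rounds}\label{sec:rounds}

Take $B=2$. Let $M^*(k,r,h)$ be the least $M$ such that every class with $\log_2|\Theta|\le3h^2$ has an $r$-round learner of budget $M$ whose expected error is at most $1/4$ on all $k$-realizable distributions.

\begin{corollary}\label{cor:main}
As $h\to\infty$, the following hold.
\begin{enumerate}
\item Fix $k$ and $r$. If $r\ge k$, then $M^*(k,r,h)$ is polynomially bounded. If $r<k$, then
\[
\tfrac12h^{1/r}-6\ \le\ \log_2M^*(k,r,h)\ \le\ h^{1/r}\log_2k+O(\log h).
\]
\item Let $\log h/\log\log h\le k\le(\log h)^{O(1)}$ and fix $\gamma\in(0,1)$. Then $M^*(k,r,h)$ is superpolynomial for $r\le(1-\gamma)\log h/\log\log h$ and polynomially bounded for $r\ge(1+\gamma)\log h/\log\log h$.
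\end{enumerate}
\end{corollary}

The calculation is in Appendix~\ref{app:cor}. It is unchanged if $3h^2$ is replaced by a larger polynomial, or if the predictor's expansions are also charged to the budget.

\section{Conclusion}

A single batch of gold trajectories is enough at width one and, in the worst case, at no larger width. For fixed $k$, beam-aware learning with a polynomial budget can be compressed to $k$ rounds and no further. Below that threshold, $r$ rounds cost $2^{\Theta(h^{1/r})}$ expansions.

Our bounds count examples and expansions. The learners search over $\Theta$, so we make no claim of polynomial running time, and they use beams wider than $k$. Two questions remain open. The first is whether $k$ rounds suffice when the training width must also be $k$. The second is whether the factor $h^{O(k)}$ in Theorem~\ref{th:k} can be replaced by $k^{O(k)}\mathrm{poly}(h)$, which would settle the widths between the two cases of Corollary~\ref{cor:main}.

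\appendix

\section{Lower Bound for Arbitrary Data Collection Policies}\label{app:lower}

We prove Theorem~\ref{th:lower}. Set $L=\lfloor h^{1/r}/2\rfloor-1\ge1$ and $Q=2^{2h+1}$.

\subsection{Construction}

\paragraph{Gadgets}
A gadget is a layered directed multigraph in which two \emph{arms} join a source to a sink. In a gadget of type $1$, each arm is a single edge, so the length is $h_1=1$. In a gadget of type $j\ge2$, the arms are the following series compositions:
\begin{itemize}
\item one edge, $L$ gadgets of type $j-1$, a chain of $Lh_{j-1}$ edges, and one edge;
\item one edge, a chain of $Lh_{j-1}$ edges, $L$ gadgets of type $j-1$, and one edge.
\end{itemize}
The length is $h_j=2Lh_{j-1}+2\le(2L+2)^{j-1}$. In each layer, at least one arm has a single vertex. By induction, a gadget of type $j$ has at most $j$ vertices per layer. It also contains at most $h_j$ gadgets, counting itself.

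We have $h_{r+1}\le(2L+2)^r\le h$. Take one gadget of type $r+1$ and append a chain so that the total length is $h$. The search tree is the tree of paths from the source of this graph. It is the same for all examples, and each node has at most two children.

\paragraph{Labels}
In each example, an independent fair coin for each gadget declares one arm the winner and the other the loser. The last edge of a losing arm is a \emph{losing edge}. A path is \emph{live} if it has no losing edge.

Every vertex other than the source has exactly one incoming edge that is not losing, so exactly one live path leads from the source to each vertex. The search tree therefore has at most $r+1$ live nodes at each depth and exactly one live leaf. The path to this leaf is the gold path.

\paragraph{Observations}
A \emph{route} of a gadget $\Gamma$ is a path from its source to its sink. Its \emph{marked route} $\mu_\Gamma$ follows the losing arm of $\Gamma$ and takes the winning arm of every inner gadget that it meets. The marked route depends only on the coins of $\Gamma$ and of the gadgets inside $\Gamma$.

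A parameter $\theta$ assigns a \emph{secret} $\theta_\Gamma\in[Q]$ to each gadget, so $\log_2|\Theta|\le h(2h+1)\le3h^2$. An input is a table with one entry $z(\tau)\in[Q]$ for each route $\tau$ of each gadget. Under $\mathcal D_\theta$ we set $z(\mu_\Gamma)=\theta_\Gamma$, and draw the other entries of $\Gamma$ independently and uniformly from $[Q]\setminus\{\theta_\Gamma\}$.

A tree node that ends at the sink of a gadget ends with a route $\tau$ of that gadget, and its observation is $z(\tau)$. All other observations are blank. Distinct gadgets have distinct sinks, so an expansion reads at most two entries. Every entry is displayed by some node, so the table has at most $2^{h+1}$ entries. Coins, secrets, and entries inherit the type of their gadget.

\subsection{Realizability}

Define
\[
s(v,\theta)=-\sum_{(\Gamma,\tau)}\mathbf 1[z(\tau)=\theta_\Gamma],
\]
where the sum is over the gadgets $\Gamma$ that the path $v$ has completed and the routes $\tau$ that it used. Under $\mathcal D_\theta$, this is minus the number of marked routes in $v$.

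A live path contains no marked route. In any other path, the first losing edge completes a marked route. Live nodes thus score $0$ and all other nodes score at most $-1$. It follows that the gold node is among the top $r+1$ nodes of its entire depth, and that the gold leaf is first among all leaves. Hence $\theta$ is $k$-safe for every $k>r$.

For the linear version, take a prime $q\in[8h^2,16h^2]$. Identify $[Q]$ with the polynomials over $\mathbb F_q$ of degree at most $2h$ with coefficients in $\{0,1\}$. Let $\psi(z)\in\mathbb R^{q^2}$ be the indicator vector of the graph of $z$, scaled to unit length. For $z\ne z'$,
\[
0\le\langle\psi(z),\psi(z')\rangle\le 2h/q\le1/(4h).
\]
Replace each indicator in the score by $\langle\psi(\theta_\Gamma),\psi(z(\tau))\rangle$. Live nodes now score at least $-1/4$ and other nodes at most $-1$, so safety is preserved. The score is linear in at most $hq^2=O(h^5)$ additive features.

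\subsection{One Type of Secret per Round}

Draw $\theta$ uniformly. It suffices to bound the error averaged over this draw. We extend the learner and its predictor arbitrarily to all tables, stopping training if the budget would be exceeded.

\paragraph{Planted tables}
For each training example and for the test example, draw a \emph{base table} of independent uniform elements of $[Q]$. The \emph{planted table} is obtained by overwriting the entry of each $\mu_\Gamma$ with $\theta_\Gamma$. If each unmarked entry is then redrawn until it differs from the secret of its gadget, the example has law $\mathcal D_\theta$. The probability that any entry needs redrawing is at most
\begin{equation}\label{eq:collision}
(M+1)2^{h+1}/Q\le2M2^{-L}.
\end{equation}
We pay this probability and work with planted tables.

\paragraph{The censored run}
We modify training as follows. An entry first read in round $j$ is answered from the planted table if its type is at most $j$, and from the base table otherwise. An entry that is read again receives its earlier answer. Call a read in round $j$ \emph{premature} if it is of a marked entry of type greater than $j$. The censored run agrees with the run on planted tables unless the censored run makes a premature read.

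\begin{lemma}\label{lem:premature}
The censored run makes a premature read with probability at most $2M2^{-L}$.
\end{lemma}

\begin{proof}
Fix a round $j$ and a training example $e$. Let $R$ be the set of entries of $e$ read in this round. Let $R'$ be the set that would be read if, in this round, first reads of type $j$ were also answered from the base table.

We first show that $R$ and $R'$ have the same joint law with the coins. Condition on the learner's seed, all coins, all secrets and base entries of type less than $j$, and the transcript of the earlier rounds. Those rounds used no secret of type $j$ or more. These secrets and the unread base entries of type $j$ or more are therefore still independent and uniform. In either version of round $j$, each first read in $e$ of type $j$ or more is answered by a new one of these variables. Here we use that each secret is planted only once in the table of $e$, and that the procedure sees no other example during the round. All other reads are answered in the same way in both versions. The conditional laws of $R$ and $R'$ are thus equal.

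Next, let $Z$ consist of the seed, all gold paths, all base tables, and all coins and secrets of type less than $j$. The set $R'$ is a function of $Z$. Specifying a gold path is equivalent to specifying the coins of the gadgets that it traverses. Given $Z$, the coins of type $j$ or more that lie off the gold path of $e$ are therefore independent and fair.

Consider a route $\tau\in R'$ of a gadget of type $i>j$. If the gold path uses the arm that contains $\tau$, then this arm wins and $\tau$ is not marked. Otherwise, the gold path avoids all $L$ gadgets of type $i-1\ge j$ on that arm. To be marked, $\tau$ must take the winning arm of each of them, which has probability $2^{-L}$ given $Z$.

The probability of a premature read in $e$ during round $j$ is thus at most $2^{-L}\mathbb E|R'|=2^{-L}\mathbb E|R|$. We sum over rounds and examples, and use that there are at most $2M$ reads in total.
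\end{proof}

\paragraph{Prediction}
Give the entire planted test table to the predictor produced by the censored run. That run never uses the secret of the outermost gadget, which has type $r+1$. The entries of this gadget in the test table are therefore independent and uniform, even given the training transcript, the seed, all coins, and the other test entries.

The transcript, the seed, and the other test entries are jointly independent of the outermost coin of the test example. Hence the prediction is independent of that coin. A correct prediction must take the winning outermost arm, so it occurs with probability at most $1/2$.

By \eqref{eq:collision} and Lemma~\ref{lem:premature}, the average error of the original learner is at least $1/2-4M2^{-L}$. Since $L\ge h^{1/r}/2-2$, Theorem~\ref{th:lower} follows. \qed

\paragraph{One more round}
These problems are easy with $r+1$ rounds, even at training width $r+1$. Knowing the secrets of type less than $j$, a roll-in can keep all live paths inside a gadget of type $j$ on the gold path. It then reads the secret of that gadget at the end of the losing arm. Each gadget is on the gold path with probability at least $2^{-r}$, so $O(2^r\log(h/\delta))$ examples per round recover $\theta$ with probability $1-\delta$.

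\section{Analysis of the $k$-Round Learner}\label{app:k}

We prove Theorem~\ref{th:k}. The three lemmas below hold for arbitrary sets $F_j$. Since $p\in P_j(p)$, we always have $p\in b_j(p)\subseteq b_{j+1}(p)$ and $P_j(p)\subseteq b_{j+1}(p)$.

\subsection{What a Roll-In Reveals}

Let $E_j(v)$ consist of the root and of the sets $A_{b_j(p)}$ for all proper ancestors $p$ of $v$.

\begin{lemma}\label{lem:local}
For every non-root node $v$, we have $b_j(v)\subseteq A_{b_j(v^-)}$. Moreover, by inspecting only nodes of $E_j(v)$, we can compute $b_j(v)$ and decide whether $v\in S_j(\theta,u)$ for every $\theta$ and every ancestor $u$ of $v$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:parents}
q\in P_j(v)\quad\Longrightarrow\quad q^-\in P_j(v^-).
\end{equation}
This is clear if $q=v$. Otherwise $q\in\Lambda_j(u)$ for a child $u$ of a proper ancestor of $v$. If $q=u$, then $q^-=v^-$. If $q\ne u$, then $q^-\in\Lambda_j(u)$ and $u$ is a child of a proper ancestor of $v^-$. This proves \eqref{eq:parents}.

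The first claim follows from \eqref{eq:parents} by induction on $j$. It implies that $E_j(v)$ is closed under taking ancestors, so the scores of its nodes can be evaluated.

We prove the second claim by induction on $j$. For $j=1$, only the path to $v$ and the siblings of its nodes are involved. Assume the claim up to $j$. We compute $P_j$ down the path to $v$, starting with $P_j(g_0)=\{g_0\}$. Suppose that $P_j(v^-)$ is known. By \eqref{eq:parents}, only children $q$ of its members can belong to $P_j(v)$, and each such child satisfies $E_j(q)\subseteq E_{j+1}(v)$. By the induction hypothesis, we can test $q$ for membership in the lists $\Lambda_j$ and compute $b_j(q)$. This gives $P_j(v)$ and $b_{j+1}(v)$.

Membership in $S_{j+1}(\theta,u)$ is decided by checking (i) and (ii) along the path to $v$. Condition (i) involves only nodes of $E_{j+1}(v)$. Condition (ii) involves membership of ancestors of $v$ in sets $S_i$ with $i\le j$, which is decided within $E_i(v)\subseteq E_{j+1}(v)$.
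\end{proof}

Thus $b_j(g_0),\ldots,b_j(g_{h-1})$ is a beam trajectory that can be computed as it is expanded. It reveals $I_j(\theta)$ for every $\theta$ and, when $j=k$, whether $\theta$ passes. At test time, the predictor computes $S_k(\hat\theta,g_0)$ one depth at a time by expanding $b_k(p)$ for each current survivor $p$.

\subsection{Survivors of Adjacent Widths}

The next lemma is the exact form of the insight in Section~\ref{sec:kround}.

\begin{lemma}\label{lem:split}
Let $v\ne w$ be nodes of equal depth in $S_{j+1}(\theta,u)$. Let $u_v$ and $u_w$ be the children of their deepest common ancestor that lead to $v$ and $w$. Then $v\in S_j(\theta,u_v)$ and $w\in S_j(\theta,u_w)$. Consequently, $v\in P_j(w)$ and $w\in P_j(v)$.
\end{lemma}

\begin{proof}
The consequence follows from the first assertion, because (ii) then gives $v\in\Lambda_j(u_v)$ and $w\in\Lambda_j(u_w)$.

We prove the first assertion by induction on the depth. If $v$ and $w$ are siblings, then $v=u_v$ and $w=u_w$, and there is nothing to prove. Otherwise their parents $p$ and $q$ are distinct survivors. The induction hypothesis gives $p\in S_j(\theta,u_v)$, $p\in P_j(q)$, and $q\in P_j(p)$. In particular,
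\begin{equation}\label{eq:shared}
b_j(p)\cup\{q\}\ \subseteq\ b_{j+1}(p)\cap b_{j+1}(q).
\end{equation}

Suppose that $v\notin S_j(\theta,u_v)$. The requirements of (ii) for this set are among those for $S_{j+1}(\theta,u)$, so $v$ must violate (i). There is then a set $C\subseteq A_{b_j(p)}$ of $j+1$ descendants of $u_v$, including two siblings, in which $v$ is last.

The node $w$ does not descend from $u_v$. Hence $C\cup\{w\}$ consists of $j+2$ descendants of $u$ and includes two siblings. By \eqref{eq:shared}, it lies in both $A_{b_{j+1}(p)}$ and $A_{b_{j+1}(q)}$. Its last node is $v$ or $w$, and that node violates (i) for $S_{j+1}(\theta,u)$. This is a contradiction. The argument for $w$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:count}
The set $S_j(\theta,u)$ has at most $j$ nodes at each depth. Any two of its nodes $p,q$ of equal depth satisfy $q\in b_j(p)$.
\end{lemma}

\begin{proof}
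For $j\ge2$, the second claim follows from Lemma~\ref{lem:split}. For $j=1$, it follows from the first claim.

Suppose that the first claim fails, and take a set $C$ of $j+1$ survivors at the smallest depth where it does. They have at most $j$ parents, so two of them are siblings. Let $v$ be last in $C$. All these parents lie in $b_j(v^-)$, by the second claim if $j\ge2$ and because there is only one parent if $j=1$. Thus $C\subseteq A_{b_j(v^-)}$, and $v$ violates (i).
\end{proof}

\subsection{Finite Sample Analysis}

\paragraph{Widths}
Each addition to $F_j$ covers more than $\eta n$ new triples of the form (example, $t$, $t'$). There are at most $nh^2$ such triples, so $|F_j|\le h^2/\eta$. By Lemma~\ref{lem:count}, each list has at most $kh^2/\eta=4k^2h^2/\varepsilon$ nodes per depth. For a non-leaf node $p$,
\[
|P_j(p)|\le1+B(h-1)\cdot4k^2h^2/\varepsilon\le4Bk^2h^3/\varepsilon.
\]
Hence $|b_j(p)|\le W$ for all $j\le k$. The predictor has at most $k$ survivors per depth, so it expands at most $kW$ nodes per depth.

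\paragraph{Coverage}
Let $\theta^*$ minimize $\rho_k$. Fix $j<k$ and condition on the earlier rounds, which fixes the definition of $S_j$. Consider a set $F$ that fails to $j$-cover $\theta^*$ with probability greater than $2\eta$. By the Chernoff bound, the probability that it fails on at most $\eta n$ of the fresh examples is at most $e^{-\eta n/4}$.

There are at most $(2|\Theta|)^{h^2/\eta}$ sets of size at most $h^2/\eta$, and our choice of $n$ gives
\[
(2|\Theta|)^{h^2/\eta}e^{-\eta n/4}\le\delta/k.
\]
By the stopping rule, with probability at least $1-(k-1)\delta/k$, every $F_j$ with $j<k$ fails to $j$-cover $\theta^*$ with probability at most $2\eta$. Assume that this holds.

\paragraph{The comparator passes}
Take an example on which $\theta^*$ is $k$-safe and is $j$-covered by $F_j$ for every $j<k$. For the set $S_k(\theta^*,g_0)$, every gold node satisfies (i) by \eqref{eq:safe} and satisfies (ii) by coverage. Thus $g_h$ survives.

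The leaf $g_h$ is also first in $A_{b_k(g_{h-1})}$. For $k=1$, this is safety at the beam $\{g_{h-1}\}$. For $k\ge2$, safety at $\{g_{h-1},w^-\}$ places $g_h$ above any other leaf $w$. Therefore $\theta^*$ fails to pass with probability at most
\[
\rho_k(\theta^*)+2(k-1)\eta\le\rho_k(\theta^*)+\varepsilon/2.
\]

\paragraph{The last round}
By Hoeffding's inequality, the empirical and true probabilities of passing differ by at most $\varepsilon/4$ for all $\theta$, except with probability $2|\Theta|e^{-n\varepsilon^2/8}\le\delta/k$. In that case $\hat\theta$ fails to pass with probability at most $\rho_k(\theta^*)+\varepsilon$.

When $\hat\theta$ passes, both $g_{h-1}$ and $g_h$ survive. By Lemma~\ref{lem:count}, every surviving leaf lies in $A_{b_k(g_{h-1})}$, where $g_h$ is first. The predictor then returns $g_h$. \qed

\section{Analysis of the Block Learner}\label{app:r}

We prove Theorem~\ref{th:r}. Let $\rho_k(\theta^*)=0$.

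\paragraph{Error}
Removing non-gold candidates cannot worsen the rank of a gold candidate. Hence $\theta^*$ almost surely does not fail in any round, and $\theta_j$ exists.

Condition on the rounds before $j$, which fixes the definition of $U_j$. The probability that some parameter with failure probability above $\varepsilon/r$ fails on none of the fresh examples is at most $|\Theta|e^{-n\varepsilon/r}\le\delta/r$. With probability at least $1-\delta$, the probability that any of $\theta_1,\ldots,\theta_r$ fails on a new example is therefore at most $\varepsilon$.

Consider an example on which none of them fails. The gold segment of each $0$-block lies in $T_0(g_d)$. If the corresponding statement holds for all $(j-1)$-blocks, then the gold segment of each $j$-block lies in $U_j(g_d)$, and hence in $T_j(g_d)$. Since $\ell^r\ge h$, we obtain $g_h\in T_r(g_0)$. The search keeps only one node at depth $h$, so the prediction is correct.

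\paragraph{Widths}
We claim that $T_j(u)$ can be computed one depth at a time with at most $k^j$ expansions per depth. This is clear for $j=0$. For $j\ge1$, the beam has at most $k$ nodes $u'$ at the start of each $(j-1)$-block. All its candidates during that block lie in the corresponding trees $T_{j-1}(u')$, so it suffices to compute these trees side by side.

Let $\kappa=\max(k,B)$. Each tree $T_{j-1}$ has at most $\kappa$ nodes at the end of its block. Revealing $U_j(g_d)$ therefore requires at most $\kappa^{\ell-1}$ such trees at a time. Including the gold node, a roll-in expands at most $\kappa^{\ell-1}k^{j-1}+1\le\kappa^{\ell+r}$ nodes per depth. \qed

\section{The Number of Rounds}\label{app:cor}

We prove Corollary~\ref{cor:main}. In the upper bounds we take $\varepsilon=\delta=1/8$, which gives expected error at most $1/4$. A learner may leave rounds unused, so $M^*$ is nonincreasing in $r$.

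For fixed $k\le r$, Theorem~\ref{th:k} gives the polynomial budget $knhW$. For $r<k$ and $h\ge4^r$, Theorem~\ref{th:lower} shows that error $1/4$ requires $16M2^{-h^{1/r}/2}\ge1/4$, that is,
\begin{equation}\label{eq:lb}
\log_2M^*\ge\tfrac12h^{1/r}-6.
\end{equation}
For $k\ge2$ and $r\le h$, Theorem~\ref{th:r} gives
\begin{equation}\label{eq:ub}
\log_2M^*\le(\lceil h^{1/r}\rceil+r)\log_2k+O(\log h).
\end{equation}
This proves the first part.

For the second part, suppose that $r\le(1-\gamma)\log h/\log\log h$. Then $r<k$ and $h^{1/r}\ge(\log h)^{1/(1-\gamma)}$, which exceeds $4$ for large $h$. By \eqref{eq:lb}, the budget is superpolynomial.

Now take $r=\lceil(1+\gamma)\log h/\log\log h\rceil$. Then $h^{1/r}\le(\log h)^{1/(1+\gamma)}$, so $\lceil h^{1/r}\rceil+r=O(\log h/\log\log h)$. Since $\log k=O(\log\log h)$, the right side of \eqref{eq:ub} is $O(\log h)$. \qed

\end{document}
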